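\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\pj}{\partial_{\bm{j}}}
\newcommand{\treg}{\theta_{\mathrm{reg}}}
\newcommand{\tthin}{\theta_{\mathrm{thin}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Minimax Rate for Direct Estimation of\\ Density-Derivative-Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratios of density derivatives to the density determine the modes and ridges
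of a distribution. Sasaki, Kanamori, Hyv\"arinen, Niu and Sugiyama estimated
such a ratio by least squares in a reproducing kernel Hilbert space. Under a
source condition of order $\gamma$ they proved the rate
$n^{-\min\{1/4,\,\gamma/(2\gamma+2)\}}$. For first-order ratios, spectral
regularization is known to give $n^{-\gamma/(2\gamma+2)}$ for all $\gamma$. We
show that neither rate is optimal in their setting, and we determine the one
that is. For a derivative of order $m$, a kernel of smoothness $s>m$, and a
bounded density on an arbitrary compact subset of $\mathbb{R}^D$, the minimax
rate, in the worst case over kernels and domains, is
\[
 n^{-\frac{\gamma}{2\gamma+1+\theta}},\qquad
 \theta=\max\Big\{\frac{2m+D}{2s+D},\ \frac{2m}{2m+1}\Big\}<1 .
\]
The original estimator attains it for $\gamma\le1$, and its iterated version
attains it for all $\gamma$. We assume no eigenvalue decay, no lower bound on
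the density and no regularity of the domain. The second term in $\theta$ comes
from mass on thin sets, and we give a condition that removes it. We also
obtain a data-driven choice of the regularization parameter and faster rates
for mode estimation.
\end{abstract}

\section{Introduction}

Many geometric features of a probability density $p$ depend only on the ratios
$\pj p/p$ of its partial derivatives to itself. Mode-seeking clustering follows
the first-order ratios, and density ridge estimation also needs those of second
order. \citet{sasaki} proposed to fit these ratios without estimating $p$, by a
method called \emph{least-squares density-derivative-ratios} (LSDDR). It extends
the log-density derivative estimator of \citet{cox} and the score matching
criterion of \citet{hyv05} to any order $m=|\bm j|$. Their main theorem concerns
a reproducing kernel Hilbert space (RKHS) of $2m$ times differentiable functions
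on a compact set. If the ratio lies in the range of the $\gamma$-th power of the
covariance operator, the theorem bounds the error in the RKHS norm by
$\OP(n^{-\min\{1/4,\gamma/(2\gamma+2)\}})$.

The cap at $1/4$ is due to Tikhonov regularization. For $m=1$ it was removed with
spectral filters by \citet{sriperumbudur} for kernel exponential families, and by
\citet{zhou} for general kernel score estimators. The rates of \citet{zhou} are
\begin{equation}\label{eq:old}
 n^{-\frac{\gamma}{2\gamma+2}}\ \text{ in the RKHS norm},\qquad
 n^{-\frac{\gamma+1/2}{2\gamma+2}}\ \text{ in }L^2(p).
\end{equation}
To our knowledge these are the best rates available for general kernels under a
source condition. For example, the recent $L^2(p)$ rate $n^{-2/5}$ of \citet{yuan}
is the value of \eqref{eq:old} at $\gamma=3/2$. Sharp rates for the score are known
in other models. \citet{wibisono} treat sub-Gaussian densities with Lipschitz
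scores, up to logarithms. \citet{bonis} treat penalized score matching in Sobolev
classes on the torus. They control the derivative in the criterion by the
Gagliardo--Nirenberg inequality, which they can apply because their density is
bounded above and away from zero.

The setting of \citet{sasaki} provides no such lower bound, and it allows any
compact domain. A smooth function can then be very small in $L^2(p)$ while its
derivative is not, because the mass may lie close to its zero set. We quantify
this effect with a sharp inequality for Hilbert-space-valued functions and
arbitrary bounded densities (Lemma~\ref{lem:key}). It replaces the denominator
$2\gamma+2$ in \eqref{eq:old} by $2\gamma+1+\theta$, where
\begin{equation}\label{eq:theta}
 \theta=\theta(m):=\max\{\treg,\tthin\},\qquad
 \treg:=\frac{2m+D}{2s+D},\qquad \tthin:=\frac{2m}{2m+1},
\end{equation}
$D$ is the dimension, and $s$ is the smoothness of the kernel ($s=2m$ in
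\citealp{sasaki}). Since $\theta<1$, the improvement is strict for all $\gamma$,
$m$ and $D$. We prove a matching lower bound over all estimators, so both terms
in \eqref{eq:theta} are necessary.

Section~\ref{sec:main} states the upper and lower bounds, a refinement for
regular domains, and a rule for choosing the regularization parameter.
Sections~\ref{sec:mode} and~\ref{sec:ridge} give the consequences for modes and
ridges, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Direct Estimation of Density-Derivative-Ratios}\label{sec:main}

\subsection{Problem Formulation}

We observe independent samples $x_1,\dots,x_n$ from a density $p$ on
$\X\subset\mathbb{R}^D$. For a multi-index $\bm j$ of order $m=|\bm j|\ge1$, the
target is $r^*=\pj p/p$, by which we mean that $\pj p=r^*p$ almost everywhere on
$\X$.

\subsection{Iterated Least-Squares Density-Derivative-Ratios}

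Let $\rkhs$ be the RKHS of a kernel $k$. The LSDDR criterion is
\begin{equation}\label{eq:J}
 \widehat J(r):=\frac1n\sum_{i=1}^n\big\{r(x_i)^2-2(-1)^m\pj r(x_i)\big\}.
\end{equation}
When integration by parts leaves no boundary terms, its mean is
$\int(r-r^*)^2p$ up to a constant. For $\lambda>0$, put
$\widehat r_{\lambda,0}:=0$ and
\begin{equation}\label{eq:est}
 \widehat r_{\lambda,t}:=\argmin_{r\in\rkhs}
 \big[\widehat J(r)+\lambda\|r-\widehat r_{\lambda,t-1}\|_\rkhs^2\big],
 \qquad t=1,2,\dots
\end{equation}
The first iterate is LSDDR itself. The others are the usual iterated Tikhonov
estimators \citep{engl}, which for $m=1$ belong to the family studied by
\citet{zhou}.

\subsection{Theoretical Analysis}

\subsubsection{Preliminaries and Notations}

Write $k_x:=k(\cdot,x)$, and let $\pj k_x$ be its derivative in $x$. Expectation
under $p$ is denoted by $\E$. Define
\[
 C:=\E[k_x\otimes k_x],\qquad
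 \widehat C:=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad
 C_\lambda:=C+\lambda I,\qquad \widehat C_\lambda:=\widehat C+\lambda I .
\]
We measure errors by $\|C^\nu f\|_\rkhs$ with $0\le\nu\le1/2$. This is the RKHS
norm for $\nu=0$ and the $L^2(p)$ norm for $\nu=1/2$.

For $s>0$ let $d:=\lfloor s\rfloor$, and let $F$ be a $d$ times continuously
differentiable map from $[0,1]^D$ to a Hilbert space. Then $\|F\|_{C^s}$ is the
largest of the supremum norms of its partial derivatives of order at most $d$
and, if $s>d$, of the $(s-d)$-H\"older seminorms of those of order $d$. The closed
ball with center $z$ and radius $h$ is $\ball(z,h)$. The letters $K,c,n_0$ denote
positive constants that may change from line to line. Unless we say otherwise,
they depend only on $D,m,t$ and the parameters $s,B,\gamma,R$ below.

\subsubsection{The Convergence Rate of LSDDR}

Our assumptions are as follows.
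\begin{itemize}
 \item[\bf(A)] $\X\subset[0,1]^D$ is compact, and $p\le B$.
 \item[\bf(B)] $k$ is a kernel on $[0,1]^D$, and $\|x\mapsto k_x\|_{C^s}\le1$ for
 some $s>m$.
 \item[\bf(C)] $\int_\X k_x\,\pj p(x)\,\mathrm dx=(-1)^m\,\E[\pj k_x]$.
 \item[\bf(S)] $r^*=C^\gamma f^*$ for some $\gamma>0$ and $\|f^*\|_\rkhs\le R$.
\end{itemize}

For $s=2m$ these are the assumptions of \citet[Theorem~1]{sasaki} in normalized
form. The bound on $p$, which they do not list, holds for every continuous
density on a compact set. They take $k$ to be $2m$ times continuously
differentiable in the sense of \citet[Section~4.3]{steinwart}. That notion is
defined on open sets, here a neighborhood of $\X$, and it makes $x\mapsto k_x$ a
$C^{2m}$ map. A smooth cutoff equal to one near $\X$ and a rescaling of $x$ and
$k$ then give (A) and (B). Their moment condition follows from (B). Finally,
$r^*$ and, almost surely, $\widehat r_{\lambda,t}$ lie in the closed span of
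$\{k_x:x\in\X\}$, because the derivatives of a map that vanishes on $\X$ vanish
almost everywhere on $\X$. So the error has the same norm in $\rkhs$ as in the
RKHS over $\X$.

\begin{theorem}\label{thm:upper}
Assume (A), (B), (C) and (S), and let $\theta$ be given by \eqref{eq:theta}. Let
$0\le\nu\le1/2$, $t\ge\gamma+\nu$ and $\lambda=n^{-1/(2\gamma+1+\theta)}$. For
$n\ge n_0$ and $1\le u\le\log n$, with probability at least $1-5e^{-u}$,
\[
 \|C^\nu(\widehat r_{\lambda,t}-r^*)\|_\rkhs
 \le K\sqrt u\;n^{-\frac{\gamma+\nu}{2\gamma+1+\theta}} .
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Since $\|C\|\le1$, condition (S) for
some $\gamma>1$ implies (S) for $\gamma=1$. With the corresponding choice of
$\lambda$, the unmodified LSDDR therefore satisfies
\[
 \|\widehat r_{\lambda,1}-r^*\|_\rkhs
 =\OP\Big(n^{-\min\left\{\frac1{3+\theta},\,\frac{\gamma}{2\gamma+1+\theta}\right\}}\Big).
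\]

\begin{remark}
We have $\theta=\tthin$ exactly when $D\le2m(2s-2m-1)$. In this range the exponent
depends on neither $D$ nor $s$, and no logarithm appears at the transition. For
$s=2m$ the range is $D\le2$ for first-order ratios and $D\le12$ for second-order
ratios. The RKHS exponents there are $3\gamma/(6\gamma+5)$ and
$5\gamma/(10\gamma+9)$, respectively.
\end{remark}

\begin{remark}\label{rem:weight}
Condition (C) holds, for example, for periodic kernels and densities, or for
kernels that vanish near the boundary. It is incompatible with (A) and (S) for
Gaussian and Mat\'ern kernels. Their RKHSs approximate
$f(x)=\exp(\tau\sum_ax^{(a)})$ in $C^m$, so (C) and (S) would give
$\tau^m\E f\le R\,\E f$ for every $\tau>0$. In particular,
Theorem~\ref{thm:upper} does not conflict with the remark of \citet{sasaki} on
the optimality of $n^{-1/4}$ for a Mat\'ern kernel.

Such kernels can be handled by weighting, as in generalized score matching
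\citep{hyv07,yu}. Let $p$ be $C^m$ in the interior of $\X$. Let $0\le w\le1$ be
smooth and compactly supported there, scaled so that
$\|x\mapsto w(x)k_x\|_{C^s}\le1$. Use the summand $wr^2-2(-1)^m\pj(wr)$ in
\eqref{eq:J}, and put $C=\E[w(x)k_x\otimes k_x]$. Then Theorem~\ref{thm:upper}
holds without (C); see Appendix~\ref{app:upper}.
\end{remark}

\subsubsection{The Minimax Lower Bound}

Call $(\X,k)$ \emph{admissible} if $\X\subset[0,1]^D$ is compact and $k$ satisfies
(B). Let $\mathcal P(\X,k)$ be the set of densities on $\X$ that satisfy (A), (C)
and (S). We write $C_p$ and $r_p^*$ to show the dependence on $p$, and set
\[
 \mathcal E_n(\X,k;\delta):=\inf_{\widetilde r}\sup_{p\in\mathcal P(\X,k)}
 \Pr\nolimits_p\big(\|C_p^\nu(\widetilde r-r_p^*)\|_\rkhs\ge\delta\big).
\]
The infimum is over all $\rkhs$-valued estimators based on $n$ samples. They may
depend on $\X$, $k$ and all the parameters.

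\begin{theorem}\label{thm:lower}
Fix $D$, $\bm j$, $s>m$, $\gamma>0$, $R>0$, $B\ge4$ and $0\le\nu\le1/2$. Put
$\delta_n:=n^{-(\gamma+\nu)/(2\gamma+1+\theta)}$.
\begin{itemize}
 \item[(i)] For each $n\ge n_0$ there is an admissible pair with
 $\mathcal E_n(\X,k;c\delta_n)\ge1/7$.
 \item[(ii)] There is a single admissible pair such that
 $\mathcal E_n(\X,k;c\delta_n(\log n)^{-\kappa})\ge1/7$ for all $n\ge n_0$, where
 $\kappa=2(\gamma+\nu)(2s+2+D)$.
 \item[(iii)] If the constraint $p\le B$ is dropped from $\mathcal P(\X,k)$, then
 (i) holds with $\theta$ replaced by $1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and it uses only smooth, positive
densities. By (i), the uniform bound of Theorem~\ref{thm:upper} is optimal up to a
constant. By (ii), its exponent cannot be raised even if the constant is allowed
to depend on the kernel and the domain. Part (iii) explains \eqref{eq:old}: no
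better rate holds with a constant that is independent of $\sup p$.

\subsubsection{The Convergence Rate on Regular Domains}

The lower bound for $\tthin$ uses a domain with thin components. The following
condition excludes this behavior, while still allowing $p$ to vanish.
\begin{itemize}
 \item[\bf(G)] There are $c_0\in(0,1/2]$ and $h_0>0$ such that, for all $x\in\X$
 and $0<h\le h_0$, the set $\X$ contains the convex hull of $x$ and a ball
 $\ball(z,2c_0h)$ with $\|z-x\|\le h/2$. Moreover, for some $q\ge1$ and $B'>0$, $p$
 is the restriction of a $C^q$ function, and $|\partial_{\bm\alpha}p|\le B'p$ on
 $\X$ for all $|\bm\alpha|=q$.
\end{itemize}
The first part is an interior cone condition, satisfied by convex bodies and
Lipschitz domains. Given the first part and $p\in C^q$, the second holds whenever
all ratios of order $q$ belong to $\rkhs$. This is what one assumes when
estimating a full gradient or Hessian.

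\begin{theorem}\label{thm:regular}
If (G) is added to the assumptions, Theorem~\ref{thm:upper} holds with $\treg$ in
place of $\theta$, and with constants that also depend on $c_0,h_0,q,B'$.
Conversely, for $q\le s$, Theorem~\ref{thm:lower}(i) holds with $\treg$ in place of
$\theta$, for $\X=[0,1]^D$ and densities restricted by (G).
\end{theorem}

See Appendix~\ref{app:regular} for the proof. For infinitely smooth kernels, the
RKHS exponent in Theorem~\ref{thm:regular} can be taken arbitrarily close to
$\gamma/(2\gamma+1)$.

\subsection{Practical Implementation}

All iterates \eqref{eq:est} lie in the span of the $2n$ functions $k_{x_i}$ and
$\pj k_{x_i}$, and they are obtained from linear systems with a common matrix. The
parameter $\lambda$ can be chosen by the balancing principle
\citep{lepskii,devito}. Let $\Lambda$ be the set of numbers $2^{-i}$,
$i=0,1,\dots$, that are at least $(\log n)^2/n$. Put
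\[
 \widehat W(\lambda):=1+\frac1n\sum_{i=1}^n\Big(
 \|\widehat C_\lambda^{-1/2}k_{x_i}\|_\rkhs^2
 +\|\widehat C_\lambda^{-1/2}\pj k_{x_i}\|_\rkhs^2\Big),
\]
which can be computed from the Gram matrix of the same $2n$ functions. Let
$\widehat\lambda$ be the largest $\lambda\in\Lambda$ such that
\begin{equation}\label{eq:lepski}
 \|\widehat r_{\lambda,t}-\widehat r_{\lambda',t}\|_\rkhs
 \le(\log\log n)\sqrt{\widehat W(\lambda')/(n\lambda')}
 \qquad\text{for all }\lambda'\in\Lambda\text{ with }\lambda'\le\lambda .
\end{equation}
The rule does not use $\gamma$, $s$, $B$ or $R$.

\begin{theorem}\label{thm:adapt}
Assume (A), (B), (C) and (S) with $\gamma\le t$. For $n\ge n_0$, with probability
at least $1-K/\log n$,
\[
 \|\widehat r_{\widehat\lambda,t}-r^*\|_\rkhs
 \le K(\log\log n)\,n^{-\frac{\gamma}{2\gamma+1+\theta}} .
\]
Under (G), the same estimator satisfies this bound with $\treg$ in place of
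$\theta$, with constants as in Theorem~\ref{thm:regular}.
\end{theorem}

Appendix~\ref{app:adapt} gives the proof.

\section{Application to Mode-Seeking Clustering}\label{sec:mode}

The position of a mode depends on pointwise errors, which converge faster than
the RKHS error. Define
\[
 \beta_m:=\frac{\gamma+s/(2s+D)}{2\gamma+1+\theta(m)} .
\]
In this section and the next, $p$ is continuous, $t\ge\gamma+1/2$, and each ratio
is estimated as in Theorem~\ref{thm:upper}. We fix a compact subset $U$ of the
interior of $\X$ on which $p>0$.

\begin{corollary}\label{cor:mode}
(i) Under the assumptions of Theorem~\ref{thm:upper},
$\sup_U|\widehat r_{\lambda,t}-r^*|=\OP(n^{-\beta_m})$.

(ii) Suppose that these assumptions hold for every component of
$\bm g=\nabla\log p$, and let $\widehat{\bm g}$ be the vector of estimates. Let $\mu$
be an interior point of $U$ at which $\bm g=\bm0$ and $\nabla\bm g$ is negative
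definite. Then there is a fixed ball around $\mu$ in which, with probability
tending to one, $\widehat{\bm g}$ has exactly one zero $\widehat\mu$. It satisfies
$\|\widehat\mu-\mu\|=\OP(n^{-\beta_1})$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The exponent for modes in \citet{sasaki}
is $\min\{1/4,\gamma/(2\gamma+2)\}$. For $D=s=2$ and $\gamma=1$,
Corollary~\ref{cor:mode} raises it from $1/4$ to $4/11$. Unlike their exponent,
$\beta_1$ stays positive as $\gamma\to0$.

\section{Application to Density Ridge Estimation}\label{sec:ridge}

Let $\bm H=\nabla\nabla p/p$, and let $\widehat{\bm H}$ be its entrywise estimate.
Ridges are defined through $\bm g$ and $\bm\Sigma^{-1}=\bm g\bm g^\top-\bm H$. The
latter is estimated by
$\widehat{\bm\Sigma}^{-1}=\widehat{\bm g}\widehat{\bm g}^\top-\widehat{\bm H}$.

\begin{corollary}\label{cor:ridge}
Suppose that $s>2$ and that the assumptions of Theorem~\ref{thm:upper} hold for all
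ratios of orders one and two. Then, uniformly on $U$, both $\widehat{\bm g}-\bm g$
and $\widehat{\bm\Sigma}^{-1}-\bm\Sigma^{-1}$ are $\OP(n^{-\beta_2})$, and the first
derivatives of $\widehat{\bm\Sigma}^{-1}-\bm\Sigma^{-1}$ tend to zero in
probability.
\end{corollary}

This is also proved in Appendix~\ref{app:cor}. \citet{sasaki} bound the Hausdorff
error of the estimated ridge by the first two of these errors, provided the third
is small, using the stability theorem of \citet{genovese}. Wherever that bound
applies, the ridge rate improves to $n^{-\beta_2}$.

\section{Conclusion}\label{sec:conc}

For bounded densities on compact sets, the worst-case minimax rate for a
density-derivative-ratio in the RKHS norm is $n^{-\gamma/(2\gamma+1+\theta)}$, and
iterated LSDDR attains it. The exponent is set by thin sets in low dimension and
by the smoothness of the kernel in high dimension. Particular kernels and domains
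can allow faster rates, as Theorem~\ref{thm:regular} shows. We have not proved
lower bounds for modes or ridges, and we do not claim that $\beta_1$ and $\beta_2$
are optimal.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

From now on, norms without a subscript are Hilbert space norms or operator norms.
Let
\[
 N(\lambda):=\E\|C_\lambda^{-1/2}k_x\|^2,\qquad
 T(\lambda):=\E\|C_\lambda^{-1/2}\pj k_x\|^2,\qquad W:=1+N+T .
\]
Here $N$ is the effective dimension used in kernel regression \citep{caponnetto},
and $T$ is its counterpart for the derivative. The proof rests on two lemmas. The
first follows the standard analysis of regularized kernel methods. The second is
the main new step.

\begin{lemma}\label{lem:oracle}
Assume (B), (C) and (S), and let $0\le\nu\le1/2$ and $t\ge\gamma+\nu$. If $n\ge n_0$,
$(\log n)^2/n\le\lambda\le1$ and $1\le u\le\log n$, then with probability at least
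$1-5e^{-u}$,
\begin{gather}
 \tfrac12C_\lambda\preceq\widehat C_\lambda\preceq\tfrac32C_\lambda,
 \label{eq:order}\\
 \|C^\nu(\widehat r_{\lambda,t}-r^*)\|
 \le K\lambda^\nu\Big(\lambda^\gamma+\sqrt{uW(\lambda)/(n\lambda)}\Big).
 \label{eq:oracle}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:key}
Let $P$ be a measure on $[0,1]^D$ with density at most $B$, where $B\ge1$, and let
$0<\lambda\le1$. Let $F$ map $[0,1]^D$ to a real Hilbert space, with
\[
 \|F\|_{C^s}\le1\qquad\text{and}\qquad
 \int\langle e,F\rangle^2\,\mathrm dP\le\lambda
 \quad\text{for every unit vector }e .
\]
Then, for $0\le|\bm j|=m<s$,
\[
 \int\|\pj F\|^2\,\mathrm dP\le K\lambda^{1-\theta(m)},
\]
where $K$ depends only on $D$, $s$ and $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F(x):=\lambda^{1/2}C_\lambda^{-1/2}k_x$. Since
$\|\lambda^{1/2}C_\lambda^{-1/2}\|\le1$, we have $\|F\|_{C^s}\le1$. For a unit vector
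$e$, we have $\E\langle e,F\rangle^2=\lambda\langle e,CC_\lambda^{-1}e\rangle\le\lambda$.
Lemma~\ref{lem:key}, used with orders $0$ and $m$, gives
\begin{equation}\label{eq:NT}
 N(\lambda)\le K\lambda^{-D/(2s+D)},\qquad T(\lambda)\le K\lambda^{-\theta}
 \qquad(0<\lambda\le1).
\end{equation}
Hence $W(\lambda)\le K\lambda^{-\theta}$. The value $\lambda=n^{-1/(2\gamma+1+\theta)}$
is allowed in Lemma~\ref{lem:oracle} for large $n$, and it satisfies
$\lambda^{-1-\theta}/n=\lambda^{2\gamma}$. The theorem follows from
\eqref{eq:oracle}.
\end{proof}

For the weighted version in Remark~\ref{rem:weight}, replace $k_x$ by
$\sqrt{w(x)}k_x$ and $\pj k_x$ by $\pj(w(x)k_x)$ in the definitions of
$\widehat C$, $N$, $T$ and in the proof of Lemma~\ref{lem:oracle}. That proof needs
only that these vectors have norm at most one and that
$(-1)^m\E[\pj(wk_x)]=Cr^*$. The latter now follows by integration by parts. The
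bound on $N$ is Lemma~\ref{lem:key} for $F$ and the density $wp$. The bound on $T$
is Lemma~\ref{lem:key} for $wF$ and the density $p$, which applies because
$w^2\le w$.

\subsection{Proof of Lemma~\ref{lem:oracle}}

We use two Bernstein inequalities. First, let $Z_i$ be i.i.d.\ in a Hilbert space
with $\|Z_i\|\le L$. By \citet[Lemma~2]{smale}, with probability at least
$1-2e^{-u}$,
\begin{equation}\label{eq:bern}
 \Big\|\frac1n\sum_{i=1}^nZ_i-\E Z_1\Big\|
 \le\frac{2Lu}n+\sqrt{\frac{2u\,\E\|Z_1\|^2}n}.
\end{equation}
Second, let $Y_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators
with $\|Y_i\|\le L$ and $\sum_i\E Y_i^2\preceq V$. For $z\ge\|V\|^{1/2}+L/3$,
\begin{equation}\label{eq:tropp}
 \Pr\Big(\Big\|\sum_iY_i\Big\|>z\Big)
 \le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Lz/3}\Big).
\end{equation}
This is \citet[Theorem~7.7.1]{tropp} applied to $\pm Y_i$. It passes from matrices
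to operators by finite-rank compression, as in \citet{minsker}.

\begin{proof}
Take $Y_i=C_\lambda^{-1/2}(k_{x_i}\otimes k_{x_i}-C)C_\lambda^{-1/2}$. Then
$\|Y_i\|\le1/\lambda$ and $\E Y_i^2\preceq\lambda^{-1}CC_\lambda^{-1}$. Let
$V=(n/\lambda)(CC_\lambda^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal
projection. We have $n/\lambda\le\|V\|\le2n/\lambda$ and
$\tr V/\|V\|\le1+1/\lambda\le2n$. By \eqref{eq:tropp} with $z=n/2$, for large $n$ the
relation \eqref{eq:order} fails with probability at most
$16ne^{-n\lambda/18}\le1/n\le e^{-u}$.

Note that $\|r^*\|\le R$. Let $\zeta(x):=(-1)^m\pj k_x-(k_x\otimes k_x)r^*$, and let
$\widehat\zeta$ be its sample mean. By (C), $\E\zeta=0$. We apply \eqref{eq:bern} to
two variables. The vector $C_\lambda^{-1/2}\zeta(x)$ has norm at most
$(1+R)\lambda^{-1/2}$ and second moment at most $2T+2R^2N$. The operator
$C_\lambda^{-1/2}(k_x\otimes k_x)$ has Hilbert--Schmidt norm at most $\lambda^{-1/2}$
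and second moment at most $N$. Since $u\le n\lambda$ and $W\ge1$, with probability at
least $1-4e^{-u}$,
\begin{equation}\label{eq:noise}
 \Xi:=\|C_\lambda^{-1/2}\widehat\zeta\|+R\,\|C_\lambda^{-1/2}(\widehat C-C)\|
 \le K\sqrt{uW(\lambda)/n}.
\end{equation}

Suppose that \eqref{eq:order} and \eqref{eq:noise} hold. Put
$S:=\lambda C_\lambda^{-1}$ and $r_i:=r^*-S^ir^*$. The first-order condition for
\eqref{eq:est} and a direct computation give, respectively,
\[
 \widehat C_\lambda\widehat r_{\lambda,i}
 =\widehat\zeta+\widehat Cr^*+\lambda\widehat r_{\lambda,i-1},
 \qquad C_\lambda r_i=Cr^*+\lambda r_{i-1}.
\]
Thus $e_i:=\widehat r_{\lambda,i}-r_i$ satisfies $e_0=0$ and
\[
 \widehat C_\lambda e_i=\widehat\zeta+(\widehat C-C)S^ir^*+\lambda e_{i-1}.
\]
Multiply by $\widehat C_\lambda^{-1/2}$, and use \eqref{eq:order}, $\|S\|\le1$ and
$\|\lambda\widehat C_\lambda^{-1}\|\le1$. This gives
$\|\widehat C_\lambda^{1/2}e_i\|\le\sqrt2\,\Xi+\|\widehat C_\lambda^{1/2}e_{i-1}\|$, and
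therefore $\|C_\lambda^{1/2}e_t\|\le2t\,\Xi$. Finally,
$\|C^\nu C_\lambda^{-1/2}\|\le\lambda^{\nu-1/2}$, and
$\|C^{\gamma+\nu}S^t\|\le\lambda^{\gamma+\nu}$ because $t\ge\gamma+\nu$. Hence
\[
 \|C^\nu(\widehat r_{\lambda,t}-r^*)\|\le\|C^\nu e_t\|+\|C^\nu S^tr^*\|
 \le2t\lambda^{\nu-1/2}\,\Xi+R\lambda^{\gamma+\nu}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

We combine a dyadic stopping-time argument of Calder\'on--Zygmund type with the
classical sublevel set estimate \citep[see][]{carbery}. That estimate says that if
$m\ge1$ and $g^{(m)}\ge y>0$ on an interval $J$, then
\begin{equation}\label{eq:sublevel}
 |\{z\in J:|g(z)|\le\delta\}|\le2m(\delta/y)^{1/m}.
\end{equation}
To recall why, take a compact subset of this set with measure $L>0$. It contains
$m+1$ points with consecutive gaps at least $L/m$. The divided difference of $g$ at
these points is at least $y/m!$ and at most $\delta(2m/L)^m/m!$.

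\begin{proof}
Every monomial of degree $m$ is a linear combination of $m$-th powers of linear
forms. It therefore suffices to bound $\int\|G\|^2\mathrm dP$, where
$G:=\partial_v^mF$ is the $m$-th derivative of $F$ along a unit vector
$v\in\mathbb R^D$.

Let $Q$ range over the half-open dyadic subcubes of $[0,1)^D$, and let $h_Q$ be the
side of $Q$. Let $\pi_Q$ be the Taylor polynomial of $F$ of degree $d$ at the center
of $Q$. For a constant $K_0=K_0(D,s)$,
\begin{equation}\label{eq:taylor}
 \|F-\pi_Q\|\le K_0h_Q^s,\qquad
 \|G-\partial_v^m\pi_Q\|\le K_0h_Q^{s-m}\qquad\text{on }Q .
\end{equation}
For a large constant $A=A(D,s)$, fixed in Step~2, set
\[
 E_Q:=\{x\in Q:\|G(x)\|>Ah_Q^{s-m}\}.
\]
If $G(x)\ne0$, there is a largest $Q$ with $x\in E_Q$. Either $Q$ is the unit cube, or
the defining inequality fails at $x$ for the parent of $Q$. In both cases
$\|G(x)\|\le Kh_Q^{s-m}$. Consequently,
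\begin{equation}\label{eq:layer}
 \int\|G\|^2\,\mathrm dP\le K\sum_Qh_Q^{2(s-m)}P(E_Q).
\end{equation}
Call $Q$ \emph{light} if $P(Q)\le\lambda h_Q^{-2s}$, and \emph{heavy} otherwise. We
bound the two parts of the sum separately.

\emph{Step 1: the sum over light cubes.}
Every dyadic subcube of a light cube is light. Since $P(Q)\le Bh_Q^D$, so is every
cube of side at most
\[
 h_*:=(\lambda/B)^{1/(2s+D)}\le1 .
\]
Hence the maximal light cubes partition $[0,1)^D$ and have sides at least $h_*/2$.
There are at most $(2/h_*)^D$ of them. If $Q^*$ is one of them, summing over
generations gives
\[
 \sum_{Q\subset Q^*}h_Q^{2(s-m)}P(Q)\le Kh_{Q^*}^{2(s-m)}P(Q^*)
 \le K\lambda h_{Q^*}^{-2m}.
\]
So the light cubes contribute at most $K\lambda h_*^{-2m-D}\le K\lambda^{1-\treg}$ to
\eqref{eq:layer}.

\emph{Step 2: two local estimates.}
Fix $Q$, write $h=h_Q$, and put $\rho(h):=(\lambda h^{-2s-D})^{1/(2m+1)}$. We claim
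that, for suitable $A$ and an integer $l_0=l_0(D,s)$:
\begin{itemize}
 \item[(a)] $P(E_Q)\le K\rho(h)h^D$;
 \item[(b)] if $E_Q\ne\emptyset$, then $Q$ contains a light cube of side $2^{-l_0}h$.
\end{itemize}
The coefficients of $\pi_Q$ span a space of dimension at most $d_0:=\binom{d+D}{D}$.
Let $e$ range over an orthonormal basis of this space and the negatives of its
elements. Write $f_e=\langle e,F\rangle$ and $\pi_e=\langle e,\pi_Q\rangle$. By
\eqref{eq:taylor}, $E_Q$ is covered by the at most $2d_0$ sets
\[
 S_e:=\{x\in Q:\partial_v^m\pi_e(x)\ge A'h^{s-m}\},\qquad
 A':=(A-K_0)/\sqrt{d_0}.
\]
We require $A'\ge K_0+1$, so that $\partial_v^mf_e\ge h^{s-m}$ on $S_e$.

If $m=0$, Chebyshev's inequality gives $P(S_e)\le\lambda h^{-2s}=\rho(h)h^D$, which
proves (a). Let $m\ge1$ and $\rho=\rho(h)$. Since $\partial_v^m\pi_e$ is a polynomial of
degree at most $d$, each line parallel to $v$ meets $S_e$ in at most $d+1$ intervals.
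On each of them, \eqref{eq:sublevel} shows that $\{|f_e|\le\rho^mh^s\}$ has length at
most $2m\rho h$. By Fubini's theorem, $S_e\cap\{|f_e|\le\rho^mh^s\}$ has volume at most
$K\rho h^D$. We use the bound on the density for this set and Chebyshev's inequality
for the rest of $S_e$:
\[
 P(S_e)\le KB\rho h^D+\lambda\rho^{-2m}h^{-2s}=(KB+1)\rho h^D .
\]
This proves (a).

For (b), choose $e$ with $S_e\neq\emptyset$. Equivalence of norms on polynomials of
degree at most $d$, together with scaling, gives
\[
 \sup_Q|\pi_e|\ge ch^m\sup_Q|\partial_v^m\pi_e|\ge cA'h^s,\qquad
 \sup_Q\|\nabla\pi_e\|\le Kh^{-1}\sup_Q|\pi_e|,
\]
where $c$ and $K$ do not depend on $A$. Hence $|\pi_e|\ge cA'h^s/2$ on some dyadic cube
$Q'\subset Q$ of side $2^{-l_0}h$, with $l_0=l_0(D,s)$. Now fix $A$ so large that also
$cA'/2\ge K_0+1$. Then $|f_e|\ge h^s$ on $Q'$ by \eqref{eq:taylor}. It follows that
$P(Q')\le\lambda h^{-2s}\le\lambda h_{Q'}^{-2s}$, which proves (b).

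\emph{Step 3: the sum over heavy cubes.}
Let $\mathcal Q$ be the set of heavy cubes with $E_Q\ne\emptyset$. For $Q\in\mathcal Q$,
let $Q^*$ be the maximal light cube that contains the cube given by (b). As $Q$ is
heavy, $Q^*$ cannot contain $Q$. So $Q$ is one of the first $l_0$ ancestors of $Q^*$.
The maximal light cubes are disjoint, and therefore
\[
 \sum_{Q\in\mathcal Q}h_Q^D\le l_02^{l_0D}.
\]
By (a), the heavy cubes contribute at most
$K\max_{h_*\le h\le1}h^{2(s-m)}\rho(h)$ to \eqref{eq:layer}. The function being
maximized is a multiple of a power of $h$, so its maximum is at an endpoint. At
$h=1$ it equals $\lambda^{1/(2m+1)}=\lambda^{1-\tthin}$. At $h=h_*$ it equals
$B^{1/(2m+1)}h_*^{2(s-m)}\le K\lambda^{1-\treg}$. Together with Step~1, this proves the
lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Reduction to Finite Families}\label{app:reduction}

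Let $\vartheta$ be one of $\treg$, $\tthin$ and $1$, and put
$\lambda:=n^{-1/(2\gamma+1+\vartheta)}$. Thus
\begin{equation}\label{eq:balance}
 n^{-1/2}\lambda^{-(1+\vartheta)/2}=\lambda^\gamma .
\end{equation}
For $n\ge n_0$ and every sufficiently small $\eta>0$, we will construct a compact set
$\X$, nonzero functions $\psi_1,\dots,\psi_M\in C_c^\infty((0,1)^D)$ with disjoint
supports, and densities $p_\sigma$ on $\X$ indexed by $\sigma\in\{0,1\}^M$. The kernel
is $k(x,y)=\sum_i\psi_i(x)\psi_i(y)$. The $\psi_i$ form an orthonormal basis of its
RKHS, in which every $C_p$ is diagonal. The following will hold, with constants
independent of $n$ and $\eta$.
\begin{itemize}
 \item[(H1)] $k$ satisfies (B), and each $p_\sigma$ satisfies (C). If $\vartheta\ne1$,
 then $p_\sigma\le4$.
 \item[(H2)] $r_\sigma:=\pj p_\sigma/p_\sigma=\Delta M^{-1/2}\sum_i\sigma_i\psi_i$ on
 $\X$, where $c\eta\lambda^\gamma\le\Delta\le K\eta\lambda^\gamma$.
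 \item[(H3)] $\int_\X\psi_i^2p_\sigma\ge c\lambda$ for all $i$ and $\sigma$.
 \item[(H4)] $\mathrm{KL}(p_\sigma,p_{\sigma'})\le K\eta^2/n$ if $\sigma$ and $\sigma'$
 differ in one coordinate.
\end{itemize}

These properties imply (i) and (iii), as follows. By (H2) and (H3),
$\|C_{p_\sigma}^{-\gamma}r_\sigma\|\le K\eta$. Fix $\eta$ so small that this is at most
$R$. By (H4) and Pinsker's inequality, we may also assume that the laws of the sample
under neighboring indices are within total variation distance $1/2$.

Given an estimator $\widetilde r$, let $r_{\widetilde\sigma}$ be a nearest element of
$\{r_\sigma\}$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} gives a $\sigma$ under
which the Hamming distance between $\widetilde\sigma$ and $\sigma$ has mean at least
$(M/2)(1-1/2)=M/4$. This distance is at most $M$, so it is at least $M/8$ with
probability at least $1/7$. On that event,
\[
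 \|C_{p_\sigma}^\nu(\widetilde r-r_\sigma)\|
 \ge\tfrac12(c\lambda)^\nu\|r_{\widetilde\sigma}-r_\sigma\|
 \ge\frac{(c\lambda)^\nu\Delta}{2\sqrt8},
\]
which is of order $\lambda^{\gamma+\nu}$. Taking $\vartheta=\theta$ proves (i), and
taking $\vartheta=1$ proves (iii).

\subsection{The Family for $\vartheta=\treg$}\label{app:dense}

Let $\X=[0,1]^D$, $1/h=\lceil\lambda^{-1/(2s+D)}\rceil$, $M=h^{-D}$ and
$\epsilon=\eta\sqrt{M/n}$. Then $\epsilon h^{-s}\le K(n\lambda)^{-1/2}\to0$, so we may
assume $\epsilon\le1/2$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^D)$ with
$|\varphi|\le1$ and $\int\varphi=0$. Divide $\X$ into $M$ cubes of side $h$ with lower
corners $z_i$, and put $\varphi_i(x)=\varphi((x-z_i)/h)$. Define
\[
 p_\sigma:=1+\epsilon\sum_i\sigma_i\varphi_i,\qquad
 \psi_i:=c_1h^{s+m}\frac{\pj\varphi_i}{1+\epsilon\varphi_i}.
\]
The supports are disjoint, so the derivatives of order $a\le d+1$ of the map
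$(\psi_1,\dots,\psi_M)$ are bounded by $Kc_1h^{s-a}$. Also
$\min\{h^{s-d},h^{s-d-1}z\}\le z^{s-d}$ for $z>0$. Hence (B) holds if $c_1$ is a small
enough constant. Integration by parts gives (C), and $1/2\le p_\sigma\le3/2$. This
proves (H1).

The formula in (H2) holds with
$\Delta=\epsilon\sqrt Mh^{-s-m}/c_1=\eta n^{-1/2}h^{-s-m-D}/c_1$. Since
$(s+m+D)/(2s+D)=(1+\treg)/2$, this is of order $\eta\lambda^\gamma$ by
\eqref{eq:balance}. Because $\pj\varphi\not\equiv0$, we have
$\int\psi_i^2p_\sigma\ge ch^{2s+D}$, which gives (H3). The $\chi^2$ divergence between
neighbors is at most $2\epsilon^2h^D=2\eta^2/n$, which gives (H4).

\subsection{The Families for $\vartheta=\tthin$ and $\vartheta=1$}

Here $M=1$, and the kernel does not depend on $n$. Fix two distinct points $z_+,z_-$ of
$(0,1/3)\times(0,1)^{D-1}$. Let $\chi_\pm$ be smooth functions with disjoint compact
supports in this box, equal to one near $z_\pm$. Put
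\[
 L_\pm(x):=\sum_{a=1}^D(x^{(a)}-z_\pm^{(a)}),\qquad
 \psi:=c_1(\chi_+L_+^m-\chi_-L_-^m),
\]
with $c_1>0$ small enough for (B). Consider the two slabs
\[
 Z_\pm:=\{x:|L_\pm(x)|\le\omega,\ |x^{(a)}-z_\pm^{(a)}|\le c_2\text{ for }a\ge2\}.
\]
For a small constant $c_2$ and small $\omega$, we have $\chi_\pm=1$ near $Z_\pm$. The
slabs have equal volume of order $\omega$. Under normalized Lebesgue measure on
$Z_\pm$, the variable $y:=L_\pm/\omega$ is uniform on $[-1,1]$. On functions of $y$,
the operator $\pj$ acts as $\omega^{-m}\mathrm d^m/\mathrm dy^m$. In particular, on
$Z_\pm$,
\[
 \psi=\pm c_1\omega^my^m,\qquad \pj\psi=\pm c_1m! .
\]

\emph{The case $\vartheta=\tthin$.}
Take $\omega=\lambda^{1/(2m+1)}$ and $\epsilon=\eta(n\omega)^{-1/2}\le\eta$. Let
$\X=Z_+\cup Z_-\cup Z_0$, where $Z_0=[b,1]\times[0,1]^{D-1}$ and $b\ge1/2$ is chosen so
that $\X$ has volume $1/2$. Let $p_0=2$ on $\X$. Then $r_0=0$, and (C) holds because
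the contributions of the two slabs to $\int\pj\psi\,p_0$ cancel.

For $|\tau|\le1$, let $G_\tau$ solve
\[
 G_\tau^{(m)}(y)=\tau y^mG_\tau(y),\qquad G_\tau(0)=1,\qquad
 G_\tau^{(i)}(0)=0\quad(1\le i<m).
\]
By Gr\"onwall's inequality, $|G_\tau-1|\le K|\tau|$ on $[-1,1]$. Define $p_1=2$ on $Z_0$
and $p_1=2a_\pm G_{\pm\epsilon}(y)$ on $Z_\pm$, with constants $a_\pm$ to be chosen. On
$Z_\pm$ the ratio $\pj p_1/p_1$ equals $\pm\epsilon\omega^{-m}y^m$, and on $Z_0$ it
vanishes. Thus
\[
 r_1=\Delta\psi\ \text{ on }\X,\qquad \Delta=\epsilon\omega^{-2m}/c_1 .
\]
Condition (C) for $p_1$ reads $\int_\X\{(-1)^m\pj\psi-r_1\psi\}p_1=0$. Set
\[
 I_0(\tau):=\int_{-1}^1G_\tau\,\mathrm dy,\qquad
 I_1(\tau):=\int_{-1}^1\{(-1)^mm!-\tau y^{2m}\}G_\tau\,\mathrm dy .
\]
Then $p_1$ integrates to one and satisfies (C) if and only if
\[
 a_+I_0(\epsilon)+a_-I_0(-\epsilon)=4,\qquad
 a_+I_1(\epsilon)-a_-I_1(-\epsilon)=0 .
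\]
At $\epsilon=0$ this linear system is nonsingular, with solution $a_\pm=1$. Its
coefficients change by $O(\epsilon)$, so for small $\eta$ it has a solution
$a_\pm=1+O(\epsilon)$. Hence $|p_1/p_0-1|\le K\epsilon$ on the slabs, and (H1) follows.

By \eqref{eq:balance},
$\Delta=\eta n^{-1/2}\omega^{-2m-1/2}/c_1=\eta\lambda^\gamma/c_1$, which is (H2). Next,
$\int\psi^2p_\sigma\ge c\omega^{2m+1}=c\lambda$, which is (H3). The $\chi^2$ divergence in
either direction is at most $K\epsilon^2\omega=K\eta^2/n$, which gives (H4).

\emph{The case $\vartheta=1$.}
Take $\X=Z_+\cup Z_-$, and replace the factor $2$ in $p_0$ and $p_1$ by $1/|\X|$. Let
$\omega=\lambda^{1/(2m)}$ and $\epsilon=\eta n^{-1/2}$. The linear system is unchanged.
Now $\Delta=\epsilon/(c_1\lambda)=\eta\lambda^\gamma/c_1$ and
$\int\psi^2p_\sigma\ge c\omega^{2m}=c\lambda$. The $\chi^2$ divergences are at most
$K\epsilon^2=K\eta^2/n$. So (H1)--(H4) hold again.

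\subsection{A Single Kernel and Domain}

It remains to prove (ii). Let $\vartheta=\theta$. Choose disjoint closed cubes
$z_l+[0,\ell_l]^D\subset(0,1/4)^D$, for $l\ge\log_2n_0$, that converge to a point and
have sides $\ell_l=cl^{-2}$ with $\sum_l\ell_l\le1$. Put $a:=2s+2+D$. For each $l$, take
the family constructed above for sample size $2^l$, with $\eta$ replaced by
$\eta\ell_l^{m+s+1+\gamma a}$. Move its domain into the $l$-th cube by
$x\mapsto z_l+\ell_lx$, and replace its functions $\psi_i$ by
\[
 \psi_{l,i}(x):=\ell_l^{s+1}\psi_i((x-z_l)/\ell_l).
\]
Let $\X$ consist of all the moved domains, their limit point, and the box
$[1/2,1]\times[0,1]^{D-1}$. Let $k(x,y)=\sum_{l,i}\psi_{l,i}(x)\psi_{l,i}(y)$. The set
$\X$ is compact. The $l$-th block of the feature map has $C^s$ norm at most $\ell_l$,
so (B) holds. The $\psi_{l,i}$ have disjoint supports and form an orthonormal basis in
which every $C_p$ is diagonal.

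Given $n$, choose $l$ with $2^{l-1}<n\le2^l$, and let
$\lambda=2^{-l/(2\gamma+1+\theta)}$. Define $\bar p_\sigma(x)=p_\sigma((x-z_l)/\ell_l)$ on
the $l$-th domain. On each of the other moved domains, let $\bar p_\sigma$ take the
constant value of $p_0$. On the box, let it be the constant that makes the total mass
one. This constant lies in $(0,2]$ and does not depend on $\sigma$.

Condition (C) holds against each $\psi_{l,i}$, since both of its sides scale by the
same factor. The ratio $\pj\bar p_\sigma/\bar p_\sigma$ has the form (H2) in the $l$-th
block, with $\Delta$ multiplied by $\ell_l^{-m-s-1}$. The new $\Delta$ is therefore of
order $\eta(\ell_l^a\lambda)^\gamma$. The eigenvalues of $C_{\bar p_\sigma}$ in this block
are at least $c\ell_l^a\lambda$, and the divergences between neighbors are at most
$K\eta^2/n$. Projecting an estimator onto the block does not increase its loss. The
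argument of Appendix~\ref{app:reduction}, with $\ell_l^a\lambda$ in place of $\lambda$,
thus gives the lower bound
$c(\ell_l^a\lambda)^{\gamma+\nu}\ge c\delta_n(\log n)^{-\kappa}$. \qed

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

In this appendix, constants may also depend on $c_0,h_0,q,B'$.

\begin{proof}
We first show that there is $h_1>0$ such that, if $\|F\|_{C^s}\le1$ and $0<h\le h_1$,
\begin{equation}\label{eq:GN}
 \E\|\pj F\|^2\le K\big(h^{-2m}\,\E\|F\|^2+h^{2(s-m)}\big).
\end{equation}
Let $z$ range over the points of the lattice $(c_0h/\sqrt D)\mathbb Z^D$ for which
$\ball(z,c_0h)\subset\X$. Let $Q_z$ be the set of $x\in\ball(z,h)$ such that the segment
$[z,x]$ lies in $\X$. These sets are compact, contain $\ball(z,c_0h)$, and have bounded
overlap. By (G), they cover $\X$.

Fix $z$, write $|\cdot|_z$ for the supremum norm on $\ball(z,h)$, and let
$p_z:=\max_{Q_z}p$. Let $\tau$ be the Taylor polynomial of $p$ of degree $q-1$ at $z$.
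Taylor's formula along segments and (G) give $|p-\tau|\le Kh^qp_z$ on $Q_z$. Hence
$p\ge|\tau|-Kh^qp_z$ on $Q_z$, and $|\tau|_z\ge p_z/2$ for small $h$. By scaling and
compactness of unit spheres in spaces of polynomials, every real polynomial $\pi$ of
degree at most $d$ satisfies
$\int_{\ball(z,c_0h)}\pi^2|\tau|\ge ch^D|\pi|_z^2|\tau|_z$. It follows that
\[
 \int_{Q_z}\pi^2p\ge(c/2-Kh^q)\,h^Dp_z|\pi|_z^2 .
\]
Since $|\pj\pi|_z\le Kh^{-m}|\pi|_z$, for small $h$ we obtain
\[
 \int_{Q_z}(\pj\pi)^2p\le Kh^{-2m}\int_{Q_z}\pi^2p .
\]
Summing over coordinates extends this to vector-valued polynomials. Apply it to the
Taylor polynomial of $F$ of degree $d$ at $z$, and bound the remainders as in
\eqref{eq:taylor}. This yields
\[
 \int_{Q_z}\|\pj F\|^2p\le Kh^{-2m}\int_{Q_z}\|F\|^2p+Kh^{2(s-m)}\int_{Q_z}p .
\]
Summing over $z$ proves \eqref{eq:GN}.

Now take $F=\lambda^{1/2}C_\lambda^{-1/2}k_x$ and $h=h_1\lambda^{1/(2s+D)}$. By
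\eqref{eq:NT}, $\E\|F\|^2=\lambda N(\lambda)\le Kh^{2s}$. Then \eqref{eq:GN} gives
$\lambda T(\lambda)\le Kh^{2(s-m)}$, so $W(\lambda)\le K\lambda^{-\treg}$. The upper bound
follows from Lemma~\ref{lem:oracle}.

For the converse, use the family of Appendix~\ref{app:dense}. If
$|\bm\alpha|=q\le s$, then
$|\partial_{\bm\alpha}p_\sigma|/p_\sigma\le K\epsilon h^{-s}\to0$. So these densities
satisfy (G) for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\begin{proof}
Let $u=2\log\log n$. For $\lambda\in\Lambda$, the variable
$Z=\|C_\lambda^{-1/2}k_x\|^2+\|C_\lambda^{-1/2}\pj k_x\|^2$ lies in $[0,2/\lambda]$. It has
mean $W(\lambda)-1$ and second moment at most $2W(\lambda)/\lambda$. We have
$u/(n\lambda)\to0$ uniformly on $\Lambda$. So for large $n$, \eqref{eq:bern} shows that
the sample mean of $Z$ is within $W(\lambda)/2$ of its mean, with probability at least
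$1-2e^{-u}$. Together with \eqref{eq:order}, this gives
$W(\lambda)/3\le\widehat W(\lambda)\le3W(\lambda)$. By a union bound, this comparison and
\eqref{eq:oracle} with $\nu=0$ hold for all $\lambda\in\Lambda$ with probability at least
$1-K/\log n$. We work on that event.

Put $\varsigma(\lambda):=\sqrt{W(\lambda)/(n\lambda)}$. This function is decreasing, and
$\varsigma(\lambda)\le2\varsigma(2\lambda)$. Let $\lambda_*$ be the largest
$\lambda\in\Lambda$ with $\lambda^\gamma\le\varsigma(\lambda)$. For large $n$, this
inequality holds at the smallest element of $\Lambda$ and fails at $1$. So $\lambda_*$
exists, and $2\lambda_*\in\Lambda$.

For $\lambda'\le\lambda_*$ in $\Lambda$, \eqref{eq:oracle} gives
$\|\widehat r_{\lambda',t}-r^*\|\le K\sqrt u\,\varsigma(\lambda')$. Since
$\sqrt u=o(\log\log n)$, the triangle inequality shows that $\lambda_*$ satisfies
\eqref{eq:lepski} for large $n$. Thus $\widehat\lambda\ge\lambda_*$. Using
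\eqref{eq:lepski} with $\lambda=\widehat\lambda$ and $\lambda'=\lambda_*$, we get
\[
 \|\widehat r_{\widehat\lambda,t}-r^*\|\le K(\log\log n)\,\varsigma(2\lambda_*).
\]
By the maximality of $\lambda_*$ and \eqref{eq:NT},
\[
 \varsigma(2\lambda_*)
 \le\min\big\{(2\lambda_*)^\gamma,\ Kn^{-1/2}(2\lambda_*)^{-(1+\theta)/2}\big\}
 \le Kn^{-\gamma/(2\gamma+1+\theta)} .
\]
Under (G), use $W(\lambda)\le K\lambda^{-\treg}$ in the last step.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:mode} and~\ref{cor:ridge}}\label{app:cor}

Here constants may depend on $p$ and $U$. By (B), $\|f\|_{C^s}\le\|f\|_\rkhs$ for
$f\in\rkhs$. So Theorem~\ref{thm:upper} implies that each estimated ratio converges in
$C^1$, in probability.

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
(i) For $x\in U$ and small $h$, the ball $\ball(x,h)$ lies in $\X$, and $p\ge c$ on it. On
this ball, $f\in\rkhs$ is within $Kh^s\|f\|_\rkhs$ of its Taylor polynomial at $x$.
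Equivalence of norms on polynomials then gives
\[
 |f(x)|\le K\big(h^{-D/2}\|f\|_{L^2(p)}+h^s\|f\|_\rkhs\big).
\]
Take $f=\widehat r_{\lambda,t}-r^*$ and $h=\lambda^{1/(2s+D)}$. By
Theorem~\ref{thm:upper} with $\nu=1/2$ and $\nu=0$, both terms are
$\OP(\lambda^{\gamma+s/(2s+D)})=\OP(n^{-\beta_m})$.

(ii) Let $A=\nabla\bm g(\mu)$. Fix a closed ball in $U$, centered at $\mu$, on which
$\|I-A^{-1}\nabla\bm g\|\le1/4$. By convergence in $C^1$, with probability tending to one
the map $x\mapsto x-A^{-1}\widehat{\bm g}(x)$ is $1/2$-Lipschitz on this ball and maps it
into itself. Its unique fixed point $\widehat\mu$ is the only zero of $\widehat{\bm g}$ in
the ball, and $\|\widehat\mu-\mu\|\le2\|A^{-1}\|\,\|\widehat{\bm g}(\mu)\|$. Now apply (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
We have $\beta_2\le\beta_1$ and
\[
 \widehat{\bm\Sigma}^{-1}-\bm\Sigma^{-1}
 =(\widehat{\bm g}-\bm g)\widehat{\bm g}^\top+\bm g(\widehat{\bm g}-\bm g)^\top
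 -(\widehat{\bm H}-\bm H).
\]
The rates follow from Corollary~\ref{cor:mode}(i). The claim about derivatives follows
from convergence in $C^1$ and the product rule.
\end{proof}

\end{document}
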